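# When the minority casts the deciding vote: a sharp exponent for gradient training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a majority-minority learning task with Morse losses, a minority of size $\tau$ moves every critical point by $O(\tau)$. This does not tell us which critical point training selects. We ask how likely the minority is to be *pivotal*, that is, to send a randomly initialized gradient flow to a different minimizer. We prove: (i) in any dimension and without transversality assumptions, this probability is at most $\tau^{1/\Gamma-o(1)}$, where $\Gamma$ is an explicit function of the Hessians along chains of saddles; (ii) every value of this exponent is attained by a least-squares problem, in which the minority can be harmed by its own inclusion; (iii) the marginal effect of a minority that is already present is almost linear, at almost every weight.

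## 1 Introduction

Bachoc, Bolte, Boustany and Loubes [1] model imbalanced learning as the minimization of $L=L_1+L_0$, where the minority loss $L_0$ has first and second derivatives of size $\tau\ll1$. They pair each critical point of $L_1$, a *stereotypical predictor*, with a critical point of $L$, a *representative predictor*, at distance $O(\tau)$. For linear regression they also show that the two training curves stay close at all times.

A nonconvex loss has many such pairs. Train once on $L_1$ and once on $L$, from the same random initialization. **How often do the two runs end in different pairs?** In that event the minority has decided the outcome, and we call it pivotal, as in voting theory.

One might expect a probability of order $\tau$. The answer can be an arbitrarily small power of $\tau$, and we identify the optimal power.

**Contributions.**

— We bound the pivot probability for every smooth coercive Morse majority loss, uniformly over minorities (Theorem 1). The exponent involves neither the dimension nor the indices of the saddles.

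— We show that the exponent is optimal for every prescribed list of Hessian ratios (Theorem 2). In the examples, one sample among $n$ changes the selected minimizer with probability $n^{-1/\Gamma+o(1)}$.

— We show that the exponent along $L_1+s\ell_0$ is at least $1$ at every Morse–Smale weight $s$, and at almost every weight even if none is Morse–Smale (Theorem 3).

**Related literature.** The work [1] and its sequel [2] study critical points, adverse zones and training times, but not the selection among minimizers. The closest stability results we know come from mode clustering. Arias-Castro, Mason and Pelletier [3] control a single gradient line, with constants that degenerate near basin boundaries. Chen, Genovese and Wasserman [4] show that these boundaries move by $O(\tau)$, assuming that the flow is everywhere repelled from them. Theorem 1 needs no such assumption, and Theorem 2 shows that the linear rate fails without one. Power laws for the parameter dependence of basins were studied, largely numerically, in [5]. Bakhtin, Chen and Pajor-Gyulai [6] compute power laws for noise-induced transitions in planar heteroclinic networks.

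Our lower bound uses the mechanism by which Du et al. [7] slow down gradient descent: each saddle contracts the coordinates needed to leave the later ones. We realize it in a diagonal network, a model with well-known saddle-to-saddle dynamics [8]. Our main task is the converse, namely to show that no landscape can do worse. The proof borrows the thinness of the region stuck near a saddle [9], Yomdin's reparametrization method [10], and the comparison of densities in a strong and a weak norm that is usual for transfer operators [11].

**Notations.** See Appendix A.1. The theorems are proved in Appendix B.

## 2 Pivotal minorities in majority-minority problems

### 2.1 The setting: paired predictors and random initialization

Let $L_1\in C^\infty(\mathbb R^d)$ be coercive, with finitely many critical points, all nondegenerate. The initialization has a law $\mu$ with bounded density and compact support. Fix $K=\{L_1\le H\}$, where $H$ exceeds all critical values and all values of $L_1$ on $\operatorname{supp}\mu$. A *minority of size $\tau$* is a $C^2$ function $L_0$ with

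$$\sup_K\|\nabla L_0\|\le\tau,\qquad \sup_K\|\nabla^2L_0\|\le\tau .$$

For small $\tau$, the set $K$ is forward invariant under the gradient flow of $L=L_1+L_0$. By the implicit function theorem, each critical point $p$ of $L_1$ is paired with one critical point $\hat p$ of $L$, of the same index and at distance $O(\tau)$. There are no other critical points in $K$. A quantitative version is [1, Theorem 1].

Let $\dot\theta=-\nabla L(\theta)$ and $\dot\theta_1=-\nabla L_1(\theta_1)$, both started at $x$. The *pivotal set* and the *pivot probability* are

$$\mathcal P=\{x\in K:\ \theta(\infty)\text{ is not paired with }\theta_1(\infty)\},\qquad \Pi(L_0)=\mu(\mathcal P).$$

### 2.2 A perturbation result for the outcome of training

We call *saddle* any critical point $p$ of $L_1$ that is not a local minimizer, and we set

$$a_p=-\lambda_{\min}(\nabla^2L_1(p)),\qquad \kappa_p=\frac{\max\{\lambda_{\max}(\nabla^2L_1(p)),0\}}{a_p}.$$

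Write $p\to q$ if a nonconstant trajectory of $-\nabla L_1$ runs from $p$ to $q$. Define

$$\Gamma=\max\Big\{1,\ \max_{p_1\to\cdots\to p_N}\ \kappa_{p_1}\prod_{j=2}^{N-1}(1+\kappa_{p_j})\Big\},$$

where the inner maximum is over chains of $N\ge2$ saddles and is omitted if there are none. The last saddle of a chain contributes no factor.

**Theorem 1 (Voting power of a minority).** *For every $\epsilon>0$ there are $C,\tau_0>0$ such that every minority of size $\tau\le\tau_0$ satisfies*

$$\Pi(L_0)\le C\,\tau^{1/\Gamma-\epsilon}.$$

**Corollary 1 (The stereotype gap after training).** *Suppose that the Hessians at the saddles have singular values in $[\delta,\kappa\delta]$, and that chains contain at most $N\ge2$ saddles. Then*

$$\mathbb E\,\|\theta(\infty)-\theta_1(\infty)\|\le C\,\tau^{\frac1{\kappa(1+\kappa)^{N-2}}-\epsilon}.$$

Indeed, this expectation lies between $c\,\Pi(L_0)$ and $C(\tau+\Pi(L_0))$.

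**Comments on Theorem 1.** Informally, the exponent arises as follows. With probability $r$, training passes within $r$ of the stable manifold of $p_1$. While it lingers there, the stable directions shrink to size $r^{\kappa_{p_1}}$. If one of them is needed to leave $p_2$, training lingers again, and the others shrink to $r^{\kappa_{p_1}(1+\kappa_{p_2})}$. The minority decides the exit from $p_N$ once this size drops below $\tau$.

The theorem says that no other scenario is more likely, at the level of exponents. This includes saddles of high index and stable manifolds that oscillate or are tangent to unstable ones.

## 3 Learning with a pivotal minority

### 3.1 The exponent is attained by least squares

Let $\theta^2$ denote the coordinatewise square of $\theta\in\mathbb R^N$. Consider the model

$$f_\theta(x,z)=\langle x,\theta^2\rangle+z\,\theta_N,$$

with discrepancy $\frac14(f_\theta(x,z)-y)^2$. The feature $z$ vanishes on the majority.

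**Theorem 2 (Optimality).** *Let $N\ge2$ and $\kappa_1,\dots,\kappa_{N-1}>0$. There are $N$ majority samples, with total loss $L_1$, and one minority sample, with loss $\ell_0$, such that the following holds.*

*(i) $L_1$ is as in Section 2.1, all its local minima are global, and*

$$\Gamma=\max\Big\{1,\ \max_{i<N}\ \kappa_i\prod_{j=i+1}^{N-1}(1+\kappa_j)\Big\}.$$

*(ii) If the density of $\mu$ is bounded below near the saddles, then as $s\downarrow0$, with $L_0=s\ell_0$,*

$$\Pi(s\ell_0)=s^{1/\Gamma+o(1)},\qquad \mathbb E\,\ell_0(\theta(\infty))-\mathbb E\,\ell_0(\theta_1(\infty))=\sigma^2\,\Pi(s\ell_0)+O(s),$$

*for a constant $\sigma>0$.*

*(iii) If every $\kappa_i$ equals $\kappa>2$, the Hessians at all critical points have singular values in $[1,\kappa]$. Thus Corollary 1 is sharp as well.*

Repeating each majority sample $n$ times gives $s=1/n$, up to a change of time. When $\Gamma>1$ and $n$ is large, the minority has a strictly larger expected loss if it is included in the training set than if it is left out.

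**Example 1.** For $N=2$ and $\kappa>1$ one can take

$$L_1=\tfrac14\big(\theta_1^2-(1+\kappa)\theta_2^2-1\big)^2+\tfrac14(\theta_2^2-1)^2,\qquad \ell_0=\tfrac14(2\theta_2^2+\theta_2-1)^2,$$

where subscripts on $\theta$ now denote coordinates. The chain $(0,0)\to(1,0)$ gives $\Gamma=\kappa$. The minority is fitted exactly by the minimizers with $\theta_2=-1$. Along the chain, however, its gradient pushes towards $\theta_2=+1$.

These saddle connections come from the parametrization, since coordinate subspaces are invariant for any majority data. Small changes in those data do not remove them.

### 3.2 The marginal power of a minority that is already present

Let $\ell_0\in C^\infty(\mathbb R^d)$ and $L^s=L_1+s\ell_0$, for $s$ in a sufficiently small interval $I=[-s_0,s_0]$. Let $\Pi(s,s')$ be the probability that the flows of $L^s$ and $L^{s'}$ have limits paired with different critical points of $L_1$. Recall that $L^s$ is *Morse–Smale* on $K$ if its stable and unstable manifolds there meet transversally.

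**Theorem 3 (Proportional marginal power).** *The estimate*

$$\Pi(s,s')\le|s-s'|^{1-o(1)}\qquad(s'\to s)$$

*holds (i) whenever $L^s$ is Morse–Smale on $K$, and (ii) for almost every $s\in I$, with no further assumption.*

In the examples of Theorem 2 with $\Gamma>1$, the exceptional null set contains $s=0$. This is exactly the weight at which one compares a representative predictor with a stereotype.

## 4 Conclusion

— A minority moves each predictor by $O(\tau)$, but it can move the outcome of training by $\tau^{1/\Gamma+o(1)}$ on average. It cannot do more.

— The constant $\Gamma$ can grow exponentially with the length of a chain of saddles, even when the Hessians at all critical points are well conditioned.

— The results concern gradient flow, and their constants depend on the landscape. The exponent is optimal among bounds based on the ratios $\kappa_p$. A particular loss may do better, as Theorem 3 shows.

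## References

[1] F. Bachoc, J. Bolte, R. Boustany, J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. NeurIPS, 2025.

[2] C. Lezane, F. Bachoc, J. Bolte, J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421.

[3] E. Arias-Castro, D. Mason, B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. JMLR, 2016.

[4] Y.-C. Chen, C. Genovese, L. Wasserman. Statistical inference using the Morse–Smale complex. Electron. J. Stat., 2017.

[5] Phys. Rev. Lett. 73, 2184 (1994), the article introducing "basin immunities".

[6] Y. Bakhtin, H.-B. Chen, Z. Pajor-Gyulai. Rare transitions in noisy heteroclinic networks. arXiv:2205.00326.

[7] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

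[8] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.

[9] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[10] Y. Yomdin. Volume growth and entropy. Israel J. Math. 57, 1987.

[11] G. Keller, C. Liverani. Stability of the spectrum for transfer operators. Ann. Scuola Norm. Sup. Pisa 28, 1999.

[12] R. Mañé. Characterizations of AS diffeomorphisms. Lecture Notes in Math. 597, 1977.

[13] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

## A Notations and auxiliary results

### A.1 Notations

The flows of $-\nabla L_1$ and $-\nabla L$ are $\phi_t$ and $\psi_t$. Lebesgue measure is $|\cdot|$, and $B(x,r)$ is a closed ball. The density of the image of $g\,dx$ under a map $f$ is $f_*g$. For compactly supported Lipschitz $g$ we put

$$\|g\|_*=\int|g|+\int\|\nabla g\|.$$

Constants never depend on $\tau$ or on the choice of a minority of size $\tau$.

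Fix $r_0$ so small that the balls $B(m,2r_0)$ around the local minimizers $m$ are disjoint, lie in $K$, and are attracted to $m$ by $\phi$ and to $\hat m$ by $\psi$ for small $\tau$. Let $\omega_m$ be smooth, $[0,1]$-valued, equal to $1$ on $B(m,r_0)$ and supported in $B(m,2r_0)$. Continuous dependence over finite times gives:

**(S)** A compact subset of $K$ in the $\phi$-basin of $m$ lies in the $\psi$-basin of $\hat m$ for small $\tau$.

Define the *accumulated contraction*

$$A_t(x)=\int_0^t\beta(\phi_{t'}x)\,dt',\qquad \beta=\max\{\lambda_{\max}(\nabla^2L_1),\beta_0\}.$$

The function $\beta$ is locally Lipschitz. From now on $\kappa_p$ means $\beta(p)/a_p$. For small $\beta_0>0$ this changes $\kappa_p$ only at local maximizers. These can only begin a chain, so $\Gamma$ is unchanged if $\beta_0$ is small enough.

### A.2 Lemmas

On any line, $|g|$ is bounded by the integral of $\|\nabla g\|$ over that line. Hence, if $\Phi\ge0$ has integral at most $c$ on every line of some fixed direction, then

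$$\int|g|\,\Phi\le c\,\|g\|_*.\tag{1}$$

**Lemma 1 (Slow points; compare [9]).** *Let $q$ be a saddle and $0<a'<a_q$. For every sufficiently small ball $V$ centered at $q$, the sets $V^t=\{y:\phi_{[0,t]}y\subset V\}$ satisfy*

$$|V^t|\le Ce^{-a't},\qquad \int_{V^t}|g|\le Ce^{-a't}\|g\|_*.$$

*Proof.* The difference $z$ of two trajectories in $V$ solves $\dot z=-(\nabla^2L_1(q)+R(t))z$, where $\|R\|\le\nu$ and $\nu$ is small with $V$. Write $z=z^++z^-$, with $z^+$ in the eigenspace of $-a_q$ and $z^-$ orthogonal to it.

In the cone $\|z^-\|\le\|z^+\|$, the norm $\|z^+\|$ grows at rate at least $a_q-2\nu\ge a'$. On the boundary of the cone, $\|z^-\|$ grows at rate at most $a_q-\Delta+2\nu$, where $\Delta$ is the gap to the next eigenvalue. So the cone is invariant when $4\nu<\Delta$.

Therefore $V^t$ meets each line parallel to a fixed eigenvector of $-a_q$ in a set of diameter at most $Ce^{-a't}$. Apply Fubini's theorem and (1). ∎

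**Lemma 2 (Transported densities).**

*(a) Let $k$ be $[0,1]$-valued and supported in a compact set $Q$. Suppose that near $Q$*

$$|k(x)-k(x')|\le C_0(1+n)\max_{0\le t\le n}\|\phi_tx-\phi_tx'\|.$$

*Then $\|(\phi_n)_*k\|_*\le C(1+n)\int_{\{k>0\}}e^{A_n}$, with $C$ depending only on $C_0$, $Q$ and $L_1$.*

*(b) If $g$ is Lipschitz and supported in the interior of $K$, then $\int|(\psi_1)_*g-(\phi_1)_*g|\le C\tau\|g\|_*$.*

*Proof.* (a) At $y=\phi_nx$, the transported density equals $k(x)J(x)$, where

$$J(x)=\frac1{\det D\phi_n(x)}=\exp\int_0^n\operatorname{tr}\nabla^2L_1(\phi_tx)\,dt.$$

Solutions of the linearized equation satisfy $\frac d{dt}\log\|z\|\ge-\beta$. Hence, for $t\le n$, the derivative of $\phi_tx$ with respect to $y$ has norm at most $e^{A_n(x)}$. The $y$-gradients of $k$ and $\log J$ are therefore at most $C(1+n)e^{A_n(x)}$. The gradient of the density vanishes almost everywhere on its zero set. Integrate, using $J\,dy=dx$.

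(b) Take $\varphi\in C^1$, and put $\Phi_t=\varphi\circ\psi_{1-t}$ and $g_t=(\phi_t)_*g$. Then

$$\frac d{dt}\int g_t\Phi_t=\int g_t\langle\nabla L_0,\nabla\Phi_t\rangle=-\int\operatorname{div}(g_t\nabla L_0)\,\Phi_t.$$

For $t\le1$, this is at most $C\tau\|g\|_*\sup|\varphi|$ in absolute value. Integrate over $[0,1]$. ∎

The next lemma is the one-dimensional case of Yomdin's theorem [10]. We include the argument because we need uniformity over lines.

**Lemma 3 (Lengths of images of lines).** *Let $f$ be $C^\infty$ near a compact set $X\subset\mathbb R^D$, with $f(X)\subset X$ and zero topological entropy on $X$. For every $\epsilon>0$ there is $C$ such that, for all $n$ and every line $\ell$ with unit direction $e$,*

$$\int_{\ell\cap X}\|Df^n(x)e\|\,dx\le C\exp(\epsilon n).$$

*Proof.* Extend $f$ to a smooth map with bounded derivatives and $\|Df\|\le\Lambda$, where $\Lambda\ge1$. Fix integers $r\ge2$ and $j\ge1$, and put $F=f^j$. After dilating space, we may assume $\|D^iF\|\le\Lambda^j$ for $1\le i\le r$.

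Call a curve on $[0,1]$ *tame* if its derivatives of orders $1,\dots,r$ are bounded by $1$. Restrictions to subintervals are always reparametrized affinely by $[0,1]$. Constants $C_r$ depend only on $r$ and $D$.

Let $c$ be tame and let $B(z,1)$ be a ball. We claim that $(F\circ c)^{-1}B(z,1)$ is covered by $C_r\Lambda^{j/r}$ intervals on which $F\circ c$ is tame. Since $\|(F\circ c)^{(r)}\|\le C_r\Lambda^j$, cutting into $C_r\Lambda^{j/r}$ pieces makes the $r$-th derivative at most $1$. On each piece, write $F\circ c=P+R$, with $P$ the Taylor polynomial of degree less than $r$. Then $\|R^{(i)}\|\le1$ for $0\le i\le r$. The set $\{\|P-z\|\le2\}$ contains the preimage of the ball and consists of at most $r$ intervals. On each of them the derivatives of $P$ are bounded by $C_r$, by equivalence of norms on polynomials. One more bounded subdivision proves the claim.

By zero entropy, $X$ is a union of at most $C\exp(k)$ sets, each of whose first $k$ images under $F$ lie in unit balls. Also, $\ell\cap X$ is covered by boundedly many unit segments. Iterating the claim, we cover $\ell\cap X$ by $C(C_r\Lambda^{j/r})^k$ intervals on which $F^k$ traces a curve of length at most $1$.

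The growth rate per iterate of $f$ is thus at most $j^{-1}\log C_r+r^{-1}\log\Lambda$. Choose $r$ large, and then $j$ large. ∎

Lemma 3 applies to $\phi_1$ on $K$. It also applies to $(x,s)\mapsto(\phi^s_1x,s)$ on $K\times I$, where $\phi^s$ is the flow of $-\nabla L^s$. In both cases the loss decreases strictly off the fixed points, so every invariant probability is carried by fixed points and has zero entropy. The topological entropy is the supremum of these entropies [13].

## B Proofs

### B.1 Large contraction is rare

Call a bounded set $W$ *$\gamma$-rare* if for every compact $Q$ there is $C$ such that

$$|\{x\in Q:\ \phi_tx\in W,\ A_t(x)\ge u\}|\le C(1+t)^Ce^{-u/\gamma}\qquad(t\ge0,\ u\in\mathbb R).$$

For a saddle $q$, define recursively

$$\gamma_-(q)=\max_{p\to q}\gamma(p),\qquad\gamma(q)=\max\{\kappa_q,\ (1+\kappa_q)\gamma_-(q)\},$$

with $\max\emptyset=0$. Call $q$ *terminal* if it has no connection to another saddle. Unrolling the recursion gives

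$$\gamma(q)\le\Gamma\quad\text{for every nonterminal saddle }q.\tag{2}$$

Let $y$ be a point other than a local minimizer. Its backward trajectory either leaves $K$ or converges to a saddle $p$, its *origin*. Set $\gamma(y)=0$ in the first case and $\gamma(y)=\gamma(p)$ in the second.

**Proposition 1.** *Let $F$ be a compact set containing no local minimizer, and let $\gamma>\max_{y\in F}\gamma(y)$. Then $F$ has an open $\gamma$-rare neighborhood.*

*Proof.* **Reduction to saddles.** Rarity is preserved by finite unions. It is also preserved by $W\mapsto\phi_{t'}(W)$ for fixed $t'\ge0$, since a bounded time adds a bounded amount to $A$. Bounded subsets of $\{L_1>H\}$ are $\gamma$-rare for every $\gamma>0$, since trajectories from $Q$ leave that region in bounded time.

Every $y\in F$ is a forward image of a point that is outside $K$ or arbitrarily close to the origin of $y$. So the proposition holds for $F$ once it holds for the singletons formed by the origins of its points. We prove it for $F=\{q\}$, treating the saddles in order of decreasing loss.

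**Choice of neighborhoods.** Let $\gamma>\gamma(q)$. Choose $\kappa'>\kappa_q$ and $\gamma'>\gamma_-(q)$ with

$$\max\{\kappa',(1+\kappa')\gamma'\}\le\gamma.$$

Choose $a'<a_q$ and a ball $V$ as in Lemma 1, containing no other critical point, such that $\beta\le\kappa'a'$ on $V$.

Let $E$ be the compact set of points of $\partial V$ whose forward trajectory stays in $V$. These trajectories converge to $q$. By induction, $\phi_{[0,1]}E$ has an open $\gamma'$-rare neighborhood $O$. Take a smooth $[0,1]$-valued $\chi$, supported in $O$ and equal to $1$ near $\phi_{[0,1]}E$.

By compactness, there is $S\ge1$ such that $\chi=1$ on $\phi_{[0,1]}(\partial V\cap V^S)$. Let $W$ be an open neighborhood of $q$ with $\phi_{[-S,0]}W\subset\operatorname{int}V$. We show that $W$ is $\gamma$-rare.

**The estimate.** Let $x\in Q$ satisfy $\phi_tx\in W$ and $A_t(x)\ge u$. Let $t_0\ge0$ be minimal with $\phi_{[t_0,t]}x\subset V$.

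If $t_0=0$, then $x\in V^t$ and $u\le\kappa'a't$. By Lemma 1, such points have measure at most $Ce^{-a't}\le Ce^{-u/\gamma}$.

Otherwise $\phi_{t_0}x\in\partial V$ and $t-t_0>S$. Put

$$n=\lceil t_0\rceil,\qquad v=\lfloor A_n(x)\rfloor,\qquad \xi=a'(t-n).$$

Then $\chi(\phi_nx)=1$ and $\phi_nx\in V^{t-n}$. Moreover,

$$u-1\le v+\kappa'\xi\le(1+\kappa')v+\kappa'(\xi-v)_+\le\gamma\Big(\frac v{\gamma'}+(\xi-v)_+\Big).\tag{3}$$

There are at most $C(1+t)^2$ pairs $(n,v)$. Fix one of them and set

$$k=\rho\cdot\zeta(A_n-v)\cdot\chi\circ\phi_n,\qquad g=(\phi_n)_*k.$$

Here $\rho$ and $\zeta$ are fixed compactly supported Lipschitz cutoffs, with $\rho=1$ on $Q$, $\zeta=1$ on $[0,1]$ and $\zeta=0$ outside $[-1,2]$.

Since $O$ is $\gamma'$-rare, $|\{k>0\}|\le M:=C(1+t)^Ce^{-v/\gamma'}$. Thus $\int g\le M$, and Lemma 2(a) gives $\|g\|_*\le C(1+t)e^vM$. The points $x$ associated with $(n,v)$ have $k(x)=1$. By Lemma 1, their measure is at most

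$$\int_{V^{t-n}}g\le C(1+t)M\min\{1,e^{v-\xi}\}.$$

By (3), this is at most $C(1+t)^Ce^{-u/\gamma}$. Sum over $(n,v)$. ∎

Apply the proposition to $K$ minus the open balls of radius $r_0$ around the minimizers. Since $A_T\ge\beta_0T$, we obtain

$$\Big|\Big\{x\in K:\ \phi_Tx\notin\bigcup_mB(m,r_0)\Big\}\Big|\le Ce^{-cT}.\tag{4}$$

### B.2 Proof of Theorem 1

Fix $\epsilon\in(0,1)$ and $\gamma>\Gamma$. It suffices to bound $\Pi(L_0)$ by $\tau^{1/\gamma-\epsilon}$, up to a constant and a power of $\log(1/\tau)$.

**Step 1: terminal saddles.** We show that each terminal saddle $q$ has an open neighborhood $W_q$ such that, for small $\tau$,

$$\int_{\mathcal P\cap W_q}|g|\le C\tau^{1-\epsilon}\|g\|_*.\tag{5}$$

Choose $a'<a_q<a''$ with $a'/a''\ge1-\epsilon$. Take $V=B(q,r)$ as in Lemma 1, containing no other critical point, with $\nabla^2L_1\succeq-a''\mathrm{Id}$ on $B(q,2r)\subset K$.

Let $E_q$ be the compact set of points of $\partial V$ whose backward trajectory stays in $V$. Since $q$ is terminal, $E_q$ lies in the union of the basins of the local minimizers. By (S), there is $c\in(0,r)$ with the following property for small $\tau$: all points within $2c$ of a given point of $E_q$ are attracted by $\phi$ to the same $m$, and by $\psi$ to $\hat m$.

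By compactness, there is an open neighborhood $W_q\subset\operatorname{int}V$ from which a $\phi$-trajectory can first reach $\partial V$ only within $c$ of $E_q$. For $y\in W_q$, Grönwall's inequality gives

$$\|\psi_ty-\phi_ty\|\le\tau e^{a''t}/a''$$

as long as $\phi_{[0,t]}y\subset V$ and the right side is at most $c$. Let $t^*$ be the time at which the right side equals $c$. If $\phi_ty$ reaches $\partial V$ by time $t^*$, then $y\notin\mathcal P$. So $\mathcal P\cap W_q\subset V^{t^*}$, and Lemma 1 gives (5).

**Step 2: the decided region.** Let $\mathcal A$ consist of the local minimizers and of all points whose origin is a terminal saddle. This set is compact. Indeed, the points with origin $q$ are those whose backward trajectory stays in $V$, together with the forward images of $E_q$, and the latter converge uniformly to local minimizers.

Take a smooth $[0,1]$-valued $\chi$ equal to $1$ near $\mathcal A$, with compact support in $\operatorname{int}K$ and in the union of the sets $W_q$ and the basins of the local minimizers. By (5) and (S),

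$$\int_{\mathcal P}\chi|g|\le C\tau^{1-\epsilon}\|g\|_*.\tag{6}$$

The compact set $F=K\cap\operatorname{supp}(1-\chi)$ avoids $\mathcal A$. By (2) and Proposition 1, it is $\gamma$-rare.

**Step 3: the undecided mass.** Put $u=\log(1/\tau)$ and $T=\lceil C_1u\rceil$, with $C_1$ so large that the bound in (4) is $O(\tau)$. We write $\lesssim$ for inequalities up to a constant and a power of $u$.

Let $\rho$ be a Lipschitz cutoff equal to $1$ on $\operatorname{supp}\mu$ and supported in $\operatorname{int}K$. Let $\zeta(v)=\min\{1,(u+1-v)_+\}$. For $0\le n\le T$ define

$$k_n=\rho\,\zeta(A_n)\prod_{j=0}^{n-1}(1-\chi\circ\phi_j),\qquad g_n=(\phi_n)_*k_n.$$

Thus mass is removed when it reaches the decided region, or when its accumulated contraction exceeds $u$.

If $n\ge1$ and $k_n(x)>0$, then $\phi_{n-1}x\in F$ and $A_n(x)\le u+1$. Also $A_n-A_{n-1}\le C$ on $K$. Lemma 2(a), the rarity of $F$ and $\gamma>1$ give

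$$\|g_n\|_*\lesssim\sum_{0\le v\le u+1}e^ve^{-v/\gamma}\lesssim\tau^{1/\gamma-1}.\tag{7}$$

The same bound is trivial for $n=0$.

The function $(\phi_1)_*((1-\chi)g_n)-g_{n+1}$ is nonnegative. Its mass comes only from points with $\phi_nx\in F$ and $A_{n+1}(x)\ge u$. Hence

$$\int\big[(\phi_1)_*((1-\chi)g_n)-g_{n+1}\big]\lesssim\tau^{1/\gamma}.\tag{8}$$

**Step 4: comparison of the two flows.** Fix a local minimizer $m$. Let $w_n=\omega_m\circ\phi_{T-n}$, and let $b$ be the indicator of the points of $K$ that $\psi$ does not attract to $\hat m$. On $K$ we have

$$b\circ\psi_1=b,\qquad w_n=w_{n+1}\circ\phi_1,\qquad w_nb\le\mathbf 1_{\mathcal P},\qquad w_Tb=0.$$

Set $I_n=\int g_nw_nb$ and $G_n=(1-\chi)g_nw_n$.

Apply Lemma 3 with $\epsilon/C_1$. Each partial derivative of $w_n$ has absolute integral at most $C\tau^{-\epsilon}$ over the part in $K$ of any line in the corresponding direction. By (1),

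$$\|G_n\|_*\le C\|g_n\|_*+\int g_n\|\nabla w_n\|\le C\tau^{-\epsilon}\|g_n\|_*.\tag{9}$$

Using the invariance of $b$, and then Lemma 2(b),

$$
\begin{aligned}
I_n&\le\int_{\mathcal P}\chi g_n+\int b\,(\psi_1)_*G_n\\
&\le\int_{\mathcal P}\chi g_n+C\tau\|G_n\|_*+\int b\,w_{n+1}\,(\phi_1)_*((1-\chi)g_n).
\end{aligned}
$$

By (6)–(9), $I_n-I_{n+1}\lesssim\tau^{1/\gamma-\epsilon}$. Since $I_T=0$, summing over $n$ gives

$$\int\rho\,(\omega_m\circ\phi_T)\,b=I_0\lesssim\tau^{1/\gamma-\epsilon}.$$

The left side bounds the measure of the points $x\in\mathcal P\cap\operatorname{supp}\mu$ with $\phi_Tx\in B(m,r_0)$. Sum over $m$, add (4), and use that $\mu$ has bounded density. ∎

### B.3 Proof of Theorem 2

In this section, subscripts on $\theta$ denote coordinates.

**Step 1: the majority.** Choose $a_1,\dots,a_N>0$ with $\kappa_ka_k>2a_i$ whenever $i<k<N$. In case (iii), take $a_k=1$ for all $k$. Put

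$$b^k=a_k\Big(e_k-\kappa_k\sum_{j>k}e_j\Big)\ \ (k<N),\qquad b^N=a_Ne_N,\qquad b^{N+1}=0,$$

and $x^k=b^k-b^{k+1}$. Then $x^k_j=0$ for $j<k$, and $x^k_k=a_k$.

For small $\eta>0$, take the samples $(x,z,y)=(\eta^{-k/2}x^k,0,\eta^{k/2})$, $1\le k\le N$. The majority loss is

$$L_1(\theta)=\frac14\sum_k\eta^kR_k^2,\qquad R_k=1-\eta^{-k}\langle x^k,\theta^2\rangle.$$

It is coercive, and its flow is $\dot\theta_j=\theta_jG_j$, where $G=\sum_kR_kx^k$.

Set $v_j=a_j\eta^{-j}\theta_j^2$, so that $R_k=1-v_k+O(\eta\|v\|)$. A critical point with support $S$ solves the linear system $v_j=0$ for $j\notin S$ and $G_j=0$ for $j\in S$. At $\eta=0$ this system is triangular and invertible. Its solution is therefore unique and continuous for small $\eta$.

Suppose that $k$ is the first index outside $S$, and that $j$ is the first index of $S$ beyond $k$. At $\eta=0$, the equation $G_j=0$ reads $b^k_j-a_jv_j=0$. This gives $v_j<0$, so such supports do not occur.

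For $S=\{1,\dots,k-1\}$ we have $v_j\to1$ on $S$. Hence the critical points are, up to signs of coordinates, nonnegative points $P_1,\dots,P_{N+1}$, where $P_k$ has support $\{1,\dots,k-1\}$.

At $P_k$, triangularity gives $R_i=0$ for $i<k$ and $R_i=1$ for $i\ge k$. Thus $G(P_k)=b^k$, and $L_1(P_k)$ decreases strictly with $k$.

The Hessian at $P_k$ is block diagonal. On the coordinates $j\ge k$ it equals $\operatorname{diag}(-b^k_j)$. On the others its entries are $2\theta_i\theta_j\sum_l\eta^{-l}x^l_ix^l_j$, which tend to $2a_i\delta_{ij}$ as $\eta\to0$. Fix a small $\eta$. Then $P_1,\dots,P_N$ are nondegenerate saddles, $\kappa_{P_k}=\kappa_k$ for $k<N$, and $P_{N+1}$ is a nondegenerate global minimizer. This also proves (iii).

Consider a trajectory whose first $k$ coordinates are positive and whose other coordinates vanish. It cannot converge to $P_i$ with $i\le k$, because $G_i(P_i)>0$. So it converges to $P_{k+1}$. In particular $P_k\to P_{k+1}$. The index $k$ increases along any chain, and (i) follows.

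In Example 1, where $a_1=a_2=\eta=1$, the same description of the critical points is checked directly.

**Step 2: the minority.** Let $\sigma>0$ be the last coordinate of $P_{N+1}$. The sample $(2e_N/\sigma,1,\sigma)$ has loss

$$\ell_0=\tfrac14\big(2\theta_N^2/\sigma+\theta_N-\sigma\big)^2.$$

As a function of $\theta_N$, it satisfies $\ell_0(-\sigma)=0$, $\ell_0(\sigma)=\sigma^2$ and $\ell_0'(0)=-\sigma/2$.

The flow of $L_1$ preserves all signs. The flow of $L_1+s\ell_0$ preserves the first $N-1$ signs, and it crosses $\{\theta_N=0\}$ only upwards. While $\theta_N<0$,

$$\frac d{dt}|\theta_N|\le(G_N+Cs)|\theta_N|-s\sigma/2.\tag{10}$$

So there is $c_0>0$ such that a crossing must occur once $|\theta_N|\le c_0s$.

By the stable manifold theorem, both flows converge to local minimizers from almost every point of $K$. Thus $\mathcal P$ is, up to a null set, the set of initial points with $\theta_N<0$ for which a crossing occurs. The final values of $\ell_0$ differ by $\sigma^2+O(s)$ almost everywhere on $\mathcal P$, and by $O(s)$ elsewhere. This proves the second formula in (ii).

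**Step 3: passing one saddle.** Fix numbers $0<\kappa'_k<\kappa_k$. For $k<N$, choose $a'_k>a_k$ and a small ball $V_k$ around $P_k$ on which, for small $s$,

$$a_k/2\le G_k\le a'_k,\qquad G_j+Cs\le-\kappa'_ka'_k\ \ (j>k),\qquad\theta_j>0\ \ (j<k).$$

Let $E_k$ be the compact set of $y\in\partial V_k$ with $y_k\ge0$ whose backward $\phi$-trajectory stays in $V_k$. Such a point has $y_j=0$ for $j>k$, since these coordinates grow backwards in time. It also has $y_k>0$, because $L_1(y)<L_1(P_k)$ while $P_k$ minimizes $L_1$ locally on $\operatorname{span}(e_1,\dots,e_{k-1})$.

By Step 1, $\phi_t(E_k)$ converges to $P_{k+1}$. The convergence is uniform, since $P_{k+1}$ is an attractor within $\operatorname{span}(e_1,\dots,e_k)$.

By compactness and continuous dependence, we can choose small neighborhoods $W_N,\dots,W_1$ of $P_N,\dots,P_1$, in this order, with the following property for small $s$. A perturbed trajectory starting in $W_k$ with $\theta_k>0$, where $k<N$, first reaches $\partial V_k$ near $E_k$, with $\theta_k\ge c$. It lies in $W_{k+1}$ a fixed time later.

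If its $k$-th coordinate starts at $r$, it spends at least $\log(c/r)/a'_k$ in $V_k$. As long as $\theta_N<0$, the passage therefore multiplies each $|\theta_j|$, $j>k$, by at most $Cr^{\kappa'_k}$. For $j=N$ this uses (10).

**Step 4: passing the chain.** Fix $i<N$. The points of $W_i$ with

$$0<\theta_i\le r,\qquad\theta_j>0\ \ (j<N),\qquad\theta_N<0$$

have $\mu$-measure at least $cr$. Suppose that no crossing occurs from such a point. On arrival in $W_{i+1}$, we have $\max_{j>i}|\theta_j|\le Cr^{\kappa'_i}$. Each later passage, at $P_k$, replaces a bound $M$ on the remaining coordinates by $CM^{1+\kappa'_k}$. So on arrival in $W_N$,

$$|\theta_N|\le Cr^{\Gamma'},\qquad\Gamma'=\kappa'_i\prod_{j=i+1}^{N-1}(1+\kappa'_j).$$

For $r=c's^{1/\Gamma'}$ with $c'$ small, this forces a crossing, a contradiction. Hence $\Pi(s\ell_0)\ge cs^{1/\Gamma'}$. The points of $W_N$ with $-c_0s\le\theta_N<0$ also give $\Pi(s\ell_0)\ge cs$.

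Let $\kappa'_k\uparrow\kappa_k$ and optimize over $i$. This gives $\Pi(s\ell_0)\ge s^{1/\Gamma+o(1)}$, and Theorem 1 gives the reverse inequality. ∎

### B.4 Proof of Theorem 3

After multiplying $\ell_0$ by a cutoff equal to $1$ near $K$, and taking $s_0$ small, Proposition 1 applies to each $L^s$. So (4) holds for $\phi^s$, with constants $C_s,c_s$. For integers $T\ge1$, put

$$w_{m,T}(x,s)=\omega_m(\phi^s_Tx),\qquad J_T(s)=\sum_m\int_K|\partial_sw_{m,T}(x,s)|\,dx.$$

Suppose that $\phi^s_Tx\in B(m,r_0)$ and that the limit of $x$ under $\phi^{s'}$ is not paired with $m$. Then $w_{m,T}(x,\cdot)$ passes from $1$ at $s$ to $0$ at $s'$. Therefore

$$\Pi(s,s')\le C_se^{-c_sT}+C\Big|\int_s^{s'}J_T\Big|.$$

Take $T=\lceil c_s^{-1}\log(1/|s-s'|)\rceil$. It is then enough to prove that, for every $\epsilon>0$, all $T$ and all $s'$ near $s$,

$$\Big|\int_s^{s'}J_T\Big|\le C_{s,\epsilon}\,e^{2\epsilon T}|s-s'|.\tag{11}$$

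**Proof of (ii).** Apply Lemma 3 on $K\times I$ to the lines in the $s$-direction. This gives $\int_IJ_T\le Ce^{\epsilon T}$, so $\sum_Te^{-2\epsilon T}J_T$ is integrable. Inequality (11) holds at each of its Lebesgue points. Intersect these sets of full measure over $\epsilon=1,\frac12,\frac13,\dots$

**Proof of (i).** We use the classical link between transversality and bounded adjoint solutions [12]. We claim that for $s'$ near $s$, every solution of $\dot\xi=\nabla^2L^{s'}(\phi^{s'}_tx)\xi$ with $x\in K$ satisfies

$$\max_{[0,T]}\|\xi\|\le C\big(\|\xi(0)\|+\|\xi(T)\|\big),\tag{12}$$

with $C$ independent of $x$, $s'$ and $T$.

Otherwise there are $s_k\to s$ and solutions whose maximum equals $1$ while their endpoint values tend to $0$. The Hessians are bounded on $K$, so the times of the maxima move infinitely far from both endpoints. Recenter time at the maxima and pass to a limit. We obtain a complete $\phi^s$-trajectory in $K$, running between critical points $p$ and $q$, with a bounded nonzero adjoint solution $\xi$.

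For each solution $z$ of the linearized equation, $\langle\xi,z\rangle$ is constant. It vanishes if $z$ is tangent to the unstable manifold of $p$ or to the stable manifold of $q$, because $z$ then decays at one end. These tangent spaces span $\mathbb R^d$, so $\xi=0$. This contradiction proves (12).

Now take the adjoint solution with $\xi(T)=\nabla\omega_m(\phi^{s'}_Tx)$. Then

$$\xi(0)=\nabla_xw_{m,T},\qquad\partial_sw_{m,T}=-\int_0^T\langle\xi(t),\nabla\ell_0(\phi^{s'}_tx)\rangle\,dt.$$

By (12), $|\partial_sw_{m,T}|\le CT(1+\|\nabla_xw_{m,T}\|)$. Lemma 3 on $K\times I$, applied to lines in the $x$-directions, gives $J_T(s')\le CTe^{\epsilon T}$ uniformly for $s'$ near $s$. This proves (11). ∎
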